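# CONVEX MODELS, MLE AND GENERIC MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convex model with $L_2$ bracketing entropy of order $u^{-\gamma}$, $0<\gamma<2$, a theorem of Patilea (2001) gives the rate $n^{-2/(2+\gamma)}$ for a squared Hellinger-type divergence between the maximum likelihood estimator (MLE) and the pseudo-true density. We show that when the entropy bound holds in $L_r$ for some $r>2$, the MLE is faster by a power of $n$ for almost every true distribution. Up to a logarithmic factor the rate is $n^{-\beta}$, where $\beta=\min\{r/(r+\gamma),1/\gamma\}$, and this exponent is optimal for every pair $(r,\gamma)$. "Almost every" refers to prevalence among bounded exponential tilts of an arbitrary distribution. The pseudo-true density is required to be bounded above and below relative to a reference function. For Grenander's estimator, under Patilea's moment conditions, the rate $n^{-2/3}$ becomes $n^{-1+o(1)}$.

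*Key words and phrases.* Convex models, maximum likelihood, misspecification, prevalence, entropy with bracketing.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with law $Q$ on a space $\mathscr X$, and let $Q_n$ be their empirical distribution. We write $Qf=\int f\,dQ$. A *convex model* is a convex set $\mathscr P$ of nonnegative measurable functions, called densities whether or not they integrate to one. An MLE $\hat p$ maximizes $Q_n\log p$ over $\mathscr P$. A *pseudo-true density* is an element $p_0\in\mathscr P$ with $Q\log(p_0/p)\ge0$ for all $p\in\mathscr P$. As in Patilea (2001), we assume that an MLE exists and that the suprema below raise no measurability problems. We measure the error by his divergence

$$h_0^2(p,p_0)=\frac12\int\Big(\sqrt{p/p_0}-1\Big)^2dQ .$$

Dividing the whole model by one positive function affects neither the maximization nor $h_0$.

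Patilea's main result, his Proposition 4.1, derives a rate from the $L_2(Q)$ bracketing entropy of the functions $2p/(p+p_0)$; see also van de Geer (2000), Section 10.4. If this entropy is $O(u^{-\gamma})$ with $0<\gamma<2$, then

$$h_0^2(\hat p,p_0)=O_{\mathbf P}\big(n^{-2/(2+\gamma)}\big).\tag{1.1}$$

In standard examples (1.1) is the minimax rate of the well-specified problem, so it cannot be improved for all $Q$. However, the distributions belonging to such a model form a very thin set. We ask what the rate is for a typical $Q$.

Fix any probability $\mu$ on $\mathscr X$. For a bounded function $w$, put

$$dQ_w=e^w\,d\mu\Big/\int e^w\,d\mu ,$$

and let $p_w$ be the pseudo-true density under $Q_w$. We call $w$ *regular* if $p_w$ exists and $1/b\le p_w\le b$, $\mu$-a.e., for some $b<\infty$. This refers to the model after division by a fixed reference function, such as the pseudo-true density under $\mu$. In our examples every bounded $w$ is regular.

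A Borel subset $S$ of a Banach space $\mathbb B$ is *shy* if there is a tight random element $W$ of $\mathbb B$ with

$$\mathbf P(w+W\in S)=0\qquad\text{for every }w\in\mathbb B .\tag{1.2}$$

A property holds for *almost every* $w$ if it holds outside a shy set [Christensen (1972); Hunt, Sauer and Yorke (1992)]. Shy sets have empty interior and are stable under countable unions. In finite dimension they are the Borel sets of Lebesgue measure zero.

Suppose that the model has bracketing entropy $O(u^{-\gamma})$ in $L_r(\mu)$, $2\le r\le\infty$. For an unbounded model we impose this on the convex hull of the functions $p/(1+p)$. Set

$$\beta=\min\Big\{\frac r{r+\gamma},\ \frac1\gamma\Big\},\tag{1.3}$$

with $r/(r+\gamma)=1$ when $r=\infty$. Theorem 4.1 states that, for every regular $w$ outside a shy set,

$$h_0^2(\hat p,p_w)=O\big(n^{-\beta}\log^{10}n\big)\qquad\text{almost surely under }Q_w .\tag{1.4}$$

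At $r=2$ the exponent is that of (1.1). It is strictly larger for every $r>2$ and every $\gamma\in(0,2)$. The classical entropy bounds for monotone and for smooth functions hold for all finite $r$, so in these cases the stronger hypothesis costs nothing. Proposition 4.2 gives, for each $(r,\gamma)$, a model in which the exponent $\beta$ is attained on an open set of $w$. We do not claim that the logarithmic factor is optimal, and the theorem does not decide whether one particular $Q$ is exceptional.

Later general theory has relaxed the assumptions behind (1.1) and extended it to other procedures; see Kleijn and van der Vaart (2006), Baraud and Birgé (2018), Grünwald and Mehta (2020) and Kaji (2026). Kim, Kur and Guntuboyina (2024) bound the error in well-specified convex models by localized expected suprema, in the spirit of Chatterjee (2014). Given an entropy of order $u^{-\gamma}$, these results do not improve the exponent $2/(2+\gamma)$.

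Misspecification is known to help in special cases. Jankowski (2014) proved that Grenander's estimator converges at rate $n^{-1/2}$ at a misspecified point, and Guntuboyina and Sen (2015) obtained nearly parametric rates for convex regression with a concave truth. Polyanskiy and Sellke (2025) describe the Gaussian mixture MLE for generic samples. Fraysse (2013) used prevalence to study rates in well-specified Besov models and found that generic and minimax rates coincide. We know of no earlier result giving the exponent (1.3).

Section 2 bounds the error, for each regular $w$, by a Gaussian functional. Section 3 shows that a small random tilt makes this functional small, a point of view borrowed from the smoothed analysis of Spielman and Teng (2004). Section 4 contains the main theorem, the lower bound and a version for smooth tilts. Section 5 treats monotone and smooth densities. Two proofs are deferred to the Appendix.

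## 2. A Gaussian bound for misspecified convex models

Throughout, $0<\gamma<2\le r\le\infty$ and $\beta$ is given by (1.3). The symbols $\|\cdot\|_r$ and $\langle\cdot,\cdot\rangle$ refer to $\mu$. Constants $C,c$ may depend on fixed objects, such as the model and $w$, but not on $n$, on running indices or on elements of $\mathscr P$. Let $H_{B,r}(u,\mathscr H)$ be the logarithm of the least number of brackets of $L_r(\mu)$-size at most $u$ that cover $\mathscr H$.

**CONDITION (E).** There is a convex class $\mathscr H$ of measurable functions with values in $[0,1]$ such that $H_{B,r}(u,\mathscr H)\le Cu^{-\gamma}$ for $u>0$, and one of the following holds:

(i) for some constant $B$, $g_p:=p/B\in\mathscr H$ for all $p\in\mathscr P$;

(ii) $g_p:=p/(1+p)\in\mathscr H$ for all $p\in\mathscr P$.

We assume (E) in Sections 2 and 3. For a uniformly bounded model one takes $\mathscr H=\mathscr P/B$, so that only the entropy of the model itself is involved.

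For an integer $b\ge2$, define $\ell=\ell_b$ on $[0,\infty)$ by

$$\ell(1)=0,\qquad \ell'(y)=\min\{b,\ 1/y,\ b/y^2\}.$$

This function is bounded, increasing and concave, and equals $\log y$ on $[1/b,b]$. Its derivative is Lipschitz and lies between two positive multiples of $(1+y)^{-2}$. Hence, pointwise, $\ell(p)-\ell(p')$ and $g_p-g_{p'}$ have the same sign, and

$$|\ell(p)-\ell(p')|\le C|g_p-g_{p'}|.\tag{2.1}$$

Let $Z$ be the isonormal process on $L_2(\mu)$, that is, the centered Gaussian process with $\mathbf EZ(f)Z(g)=\langle f,g\rangle$. Write $\omega(K)=\mathbf E\sup_{f\in K}Z(f)$. Suprema of Gaussian processes are taken over countable dense subsets. For a linear operator $R$ of norm at most one and any numbers $c_f$,

$$\mathbf E\sup_{f\in K}\{c_f+Z(Rf)\}\le\mathbf E\sup_{f\in K}\{c_f+Z(f)\}.\tag{2.2}$$

Indeed, $Z$ has the law of $f\mapsto Z(Rf)+Z'((I-R^*R)^{1/2}f)$, with $Z'$ an independent copy, and Jensen's inequality applies.

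For every bounded $w$ and $j\ge1$, define

$$\Gamma_{j,b}(w)=\mathbf E\sup_{p\in\mathscr P}\Big\{\int e^w\ell(p)\,d\mu+\tfrac12\,2^{-j/2}Z\big(e^w\ell(p)\big)\Big\}-\sup_{p\in\mathscr P}\int e^w\ell(p)\,d\mu\ \ge0 .$$

This is a Gaussian version of the offset complexity of Liang, Rakhlin and Sridharan (2015). For the supremum norm, the first term is lower semicontinuous in $w$ and the second is continuous. Thus $\Gamma_{j,b}$ is a Borel function.

In the rest of this section $w$ is regular, $1/b\le p_w\le b$ (after discarding a null set) and $Q=Q_w$. Put

$$m_p=\frac{p-p_w}{p+p_w},\qquad D(p)=-Qm_p .$$

The first inequality below is Patilea's Lemma 2.3.

**LEMMA 2.1.** *For $p,p'\in\mathscr P$:*

(a) $h_0^2(p,p_w)\le D(p)$ *and* $Qm_p^2\le2D(p)$;

(b) $0\le Q(\ell(p_w)-\ell(p))\le CD(p)$;

(c) $|m_p-m_{p'}|\le C|\ell(p)-\ell(p')|$.

PROOF. Let $x=p/p_w$. Convexity of the model gives $Qx\le1$ [Patilea (2001), Lemma 2.1], and a direct computation gives

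$$2D(p)=Q(1-x)+Q\frac{(x-1)^2}{x+1}.\tag{2.3}$$

The last integrand dominates both $(\sqrt x-1)^2$ and $m_p^2$. This proves (a).

Since $\ell'(p_w)=1/p_w$, we have $\ell(p_w)-\ell(p)=1-x+\rho$, where

$$0\le\rho\le C\min\{(p-p_w)^2,|p-p_w|\}\le C'\frac{(x-1)^2}{x+1}.$$

Here we used that $\ell$ is concave and that $\ell'$ is bounded and Lipschitz. Now (b) follows from (2.3).

For (c), the derivative of $y\mapsto(y-p_w)/(y+p_w)$ is $2p_w/(y+p_w)^2\le C\ell'(y)$. □

By (c) and (2.1), Patilea's theorem applies at every regular $w$ and gives (1.1). The next lemma splits the empirical process into a Gaussian part and a remainder of order $n^{-\beta}$.

**LEMMA 2.2.** *Let $p_w\in\mathscr C\subset\mathscr P$ and $\omega_{\mathscr C}=\omega(\{e^w\ell(p):p\in\mathscr C\})$. For $n\ge2$, with $C$ independent of $\mathscr C$,*

$$\mathbf E\sup_{p\in\mathscr C}|(Q_n-Q)m_p|\le C\big(n^{-1/2}\omega_{\mathscr C}+n^{-\beta}\big)\log n .$$

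The proof is given in the Appendix.

**PROPOSITION 2.3.** *Let $0<\beta'\le\beta$, and suppose that $\Gamma_{j,b}(w)\le j^82^{-j\beta'}$ for all large $j$. Then there are $C,c>0$ such that, for all large $n$,*

$$\mathbf P\big(D(\hat p)>z\big)\le e^{-cnz}\qquad\text{whenever }z\ge Cn^{-\beta'}\log^{10}n .\tag{2.4}$$

PROOF. Let $\mathscr C=\{p\in\mathscr P:D(p)\le z\}$ and $\Sigma=\sup_{p\in\mathscr C}|(Q_n-Q)m_p|$. Since $(\hat p+p_w)/2\in\mathscr P$,

$$Q_nm_{\hat p}\ge Q_n\log\frac{2\hat p}{\hat p+p_w}\ge0 .$$

The map $p\mapsto m_p$ is concave and vanishes at $p_w$. Hence $Q_nm_p\ge0$ on the segment from $p_w$ to $\hat p$. If $D(\hat p)>z$, continuity gives a point of this segment with $D(p)=z$, and therefore $\Sigma\ge z$.

By Lemma 2.1(b), $p_w$ maximizes $\int e^w\ell(p)\,d\mu$, and every $p\in\mathscr C$ is within $Cz$ of the maximum. Thus $\Gamma_{j,b}(w)\ge\frac122^{-j/2}\omega_{\mathscr C}-Cz$. Lemma 2.2 yields, for every $j$,

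$$\mathbf E\Sigma\le C_1\big\{2^{j/2}n^{-1/2}(\Gamma_{j,b}(w)+z)+n^{-\beta}\big\}\log n .$$

Take the largest $j$ with $C_12^{j/2}n^{-1/2}\log n\le1/8$. Then $2^j\asymp n/\log^2n$, so $\Gamma_{j,b}(w)\le Cn^{-\beta'}\log^{10}n$ for large $n$. If the constant in (2.4) is large enough, we get $\mathbf E\Sigma\le z/2$.

On $\mathscr C$ we have $|m_p|\le1$ and $Qm_p^2\le2z$. Talagrand's inequality, in the form of Bousquet (2002), gives

$$\mathbf P(\Sigma\ge\mathbf E\Sigma+y)\le\exp\{-cny^2/(z+\mathbf E\Sigma+y)\}.$$

Take $y=z/2$. □

## 3. Random perturbations of the true distribution

Let $\sigma>0$. Consider a finite sum $U=\sum_l\xi_lu_l$, where $u_l\in L_2(\mu)$ and the $\xi_l$ are independent standard normal variables, independent of $Z$. Put

$$Y(f)=\langle U,f\rangle+\sigma Z(f).$$

Let $T$ be a centered linear process on $L_2(\mu)$, jointly Gaussian with $Z$ and the $\xi_l$. We call $(U,T)$ a *$\sigma$-pair* if

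$$\mathbf E\,T(g)Y(f)=\sigma^2\langle g,f\rangle\qquad\text{for all }f,g\in L_2(\mu).\tag{3.1}$$

Its *cost* is $\mathbf E\sup_{g\in\mathscr H}T(g)$.

The next lemma controls the nonlinear class $\ell(\mathscr P)$ through the convex class $\mathscr H$. Its proof uses Gaussian integration by parts, as in Stein (1981), applied to Gibbs weights, as in Chatterjee (2005).

**LEMMA 3.1.** *Let $(U,T)$ be a $\sigma$-pair. Let $f_i,g_i\in L_2(\mu)$ and $c_i\in\mathbb R$ be finite families such that, for some $\kappa>0$,*

$$\|f_i-f_k\|_2^2\le\kappa\langle f_i-f_k,g_i-g_k\rangle\qquad\text{for all }i,k .\tag{3.2}$$

*Then*

$$\mathbf E\max_i\{c_i+Y(f_i)\}-\mathbf E\max_i\{c_i+\langle U,f_i\rangle\}\le\kappa\,\mathbf E\max_iT(g_i).\tag{3.3}$$

PROOF. Let $m$ be the number of indices. For $\eta>0$, let $\pi_i$ be probability weights proportional to $\exp\{\eta(c_i+Y(f_i))\}$. Then

$$\max_i\{c_i+Y(f_i)\}\le\sum_i\pi_i\{c_i+Y(f_i)\}+\eta^{-1}\log m .$$

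So the left side of (3.3) is at most $\eta^{-1}\log m+\mathbf E\sum_i\pi_i\sigma Z(f_i)$.

For centered variables $\zeta_i$ jointly Gaussian with $Y$, integration by parts gives

$$\mathbf E\sum_i\pi_i\zeta_i=\frac\eta2\sum_{i,k}\mathbf E(\pi_i\pi_k)\operatorname{Cov}\big(\zeta_i-\zeta_k,\,Y(f_i-f_k)\big).$$

For $\zeta_i=\sigma Z(f_i)$ the covariance is $\sigma^2\|f_i-f_k\|_2^2$. For $\zeta_i=T(g_i)$ it is $\sigma^2\langle g_i-g_k,f_i-f_k\rangle$. By (3.2),

$$\mathbf E\sum_i\pi_i\sigma Z(f_i)\le\kappa\,\mathbf E\sum_i\pi_iT(g_i)\le\kappa\,\mathbf E\max_iT(g_i).$$

Let $\eta\to\infty$. □

We build pairs as follows. Take measurable sets $G\subset A$, a finite orthonormal family $(\phi_l)$ with orthogonal projection $\Pi$ onto its span, and numbers $\lambda_l>0$. Set

$$U=1_G\sum_l\lambda_l\xi_l\phi_l,\qquad T(g)=\sigma^2\sum_l\frac{\xi_l}{\lambda_l}\langle g1_A,\phi_l\rangle+\sigma Z\big(1_G(I-\Pi)(g1_A)\big).\tag{3.4}$$

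Then

$$\mathbf E\,T(g)Y(f)=\sigma^2\langle1_G\Pi(g1_A),f\rangle+\sigma^2\langle1_G(I-\Pi)(g1_A),f\rangle=\sigma^2\langle g1_G,f\rangle .$$

Suppose that we add finitely many such pieces, with the same $Z$ and independent families $(\xi_l)$, and that the sets $G$ partition $\mathscr X$. The result is a $\sigma$-pair.

The orthonormal families come from the following known theorem; see Pisier (1989), Theorem 9.1, and Li and Linde (1999), Section 2. It is stated there for operators, and we apply it to $f\mapsto\langle f,\cdot\rangle\in C(\overline K)$. Let $e_k(K)$ be the infimum of the radii for which $2^{k-1}$ balls cover $K$, and let $\Pi_F$ be the orthogonal projection onto $F$.

**THEOREM 3.2 (Pisier).** *There are universal constants $C,c>0$ with the following property. For every precompact, convex, symmetric subset $K$ of a Hilbert space and every $m\ge1$,*

$$\inf_{\dim F<m}\omega\big((I-\Pi_F)K\big)\le C\sum_{k\ge cm}k^{-1/2}(1+\log k)\,e_k(K).$$

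This theorem involves only $L_2$ norms, whereas our perturbation must be small pointwise. We therefore apply it repeatedly, each time on the part of the space where the variance was too large. The halving is modeled on the partial coloring method of Beck (1981).

**LEMMA 3.3.** *For every $j\ge1$ and $v\in(0,1]$ there is a $2^{-j/2}$-pair with $\operatorname{Var}U(x)\le v^2$ for all $x$, whose cost is at most $Cv^{-1}j^{7/2}2^{-j\beta}$. The constant does not depend on $j$ or $v$.*

PROOF. Write

$$N=2^j,\quad\sigma=N^{-1/2},\quad a=\min\{1,1/\gamma\}>\tfrac12,\quad\theta_*=N^{-r/(r+\gamma)},\quad M_\theta=\theta^{-\gamma/r}.$$

Note that $M_{\theta_*}=N\theta_*$.

*Entropy on a small set.* Let $\mu(A)\le\theta\le1$ and $K=(\mathscr H-\mathscr H)1_A$. This set is convex and symmetric, and it lies in the $L_2$ ball of radius $\sqrt\theta$. Hölder's inequality gives $\|f1_A\|_2\le\theta^{1/2-1/r}\|f\|_r$. By (E), the $L_2$ entropy of $K$ at radius $u\sqrt\theta$ is therefore at most $CM_\theta u^{-\gamma}$. It follows that

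$$e_k(K)\le C\sqrt\theta\min\{1,(M_\theta/k)^{1/\gamma}\}\le C\sqrt\theta\,(M_\theta/k)^a.\tag{3.5}$$

Since $\gamma<2$, Dudley's entropy bound also gives

$$\omega(K)\le C\sqrt{\theta M_\theta}.\tag{3.6}$$

*One step.* Start with $A_0=\mathscr X$. Suppose that $A_i$ has been defined, that $\mu(A_i)\le\theta:=2^{-i}$, and that $\theta>\theta_*$. Put $J=j-i\ge1$, so that $2^J=N\theta$, and take $A=A_i$ above.

Apply Theorem 3.2 with $m=1,2,\dots,2^J$ and form successive sums of the subspaces obtained. By (2.2) and (3.5), this gives subspaces $\{0\}=F_0\subset F_1\subset\dots\subset F_J$ with $\dim(F_{k+1}\ominus F_k)\le2^{k+1}$ and

$$\omega_k:=\omega\big((I-\Pi_{F_k})K\big)\le Cj\sqrt\theta\,M_\theta^a\,2^{k(1/2-a)},\qquad0\le k\le J .$$

For $k<J$, choose an orthonormal basis $(\phi_{kl})_l$ of $F_{k+1}\ominus F_k$. Give its elements the common weight $\lambda_k$, where

$$\lambda_k^2=v^2\theta/(j2^{k+2}).$$

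The function $\Psi=\sum_{k,l}\lambda_k^2\phi_{kl}^2$ has integral at most $v^2\theta/2$. Hence $A_{i+1}=A_i\cap\{\Psi>v^2\}$ has measure at most $\theta/2$.

Define $(U_i,T_i)$ by (3.4) with $G=A_i\setminus A_{i+1}$. Then $\operatorname{Var}U_i(x)\le v^2$. Since $T_i$ is centered and linear, its expected supremum over $\mathscr H$ is at most that over $\mathscr H-\mathscr H$. By (2.2),

$$\mathbf E\sup_{\mathscr H}T_i\le\sigma^2\sum_{k<J}\frac{\omega_k}{\lambda_k}+\sigma\omega_J\le\frac{Cj^{3/2}M_\theta^a}{vN}\sum_{k\le J}2^{k(1-a)}\le\frac{Cj^{5/2}}v\,\theta\Big(\frac{M_\theta}{N\theta}\Big)^a .$$

The factor $\theta(M_\theta/(N\theta))^a$ is a multiple of a power of $\theta$, so it is monotone in $\theta$. It equals $N^{-a}$ at $\theta=1$ and $\theta_*$ at $\theta=\theta_*$. It is therefore at most $N^{-\beta}$ on $[\theta_*,1]$.

*The last piece.* Stop at the first $i$ with $2^{-i}\le\theta_*$; this index is at most $j$. On the remaining set $A_i$ take $U_i=0$ and $T_i(g)=\sigma Z(g1_{A_i})$. By (3.6), this piece costs at most

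$$C\sigma\sqrt{\theta_*M_{\theta_*}}=C\theta_*\le CN^{-\beta}.$$

The $U_i$ have disjoint supports, so the sum of all the pieces has the required properties. □

We now combine the scales. Let $\mathbb B$ be a Banach algebra of bounded measurable functions, or of their $\mu$-equivalence classes, with $\|\cdot\|_\infty\le\|\cdot\|_{\mathbb B}$.

**LEMMA 3.4.** *Let $0<\beta'\le\beta$ and $0<\varepsilon\le1$. Suppose that for each $j\ge1$ there is a $2^{-j/2}$-pair $(U_j,T_j)$ of cost at most $Cj^62^{-j\beta'}$. Suppose also that there is a tight random element $V_j$ of $\mathbb B$, depending only on the normal coefficients of $U_j$, with*

$$\|V_j\|_{\mathbb B}\le\frac{\varepsilon}{4j^2},\qquad\mathbf E\|U_j-V_j\|_1\le C2^{-j}.\tag{3.7}$$

*Then (2.4) holds for every regular $w$ outside a shy set $S\subset\mathbb B$, and (1.2) holds with $\|W\|_{\mathbb B}\le\varepsilon$.*

PROOF. Take the coefficients independent for different $j$, and put

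$$W_j=\log(1+V_j),\qquad W=\sum_jW_j .$$

The power series of the logarithm gives $\|W_j\|_{\mathbb B}\le\varepsilon/(2j^2)$. Thus $\|W\|_{\mathbb B}\le\varepsilon$. Moreover $W$ is tight, since it lies almost surely in a separable closed subspace.

Fix $w\in\mathbb B$, $b$ and $j$, and condition on $w'=w+W-W_j$. Put $f_p=e^{w'}\ell(p)$ and $c_p=\int f_p\,d\mu$, so that

$$e^{w+W}\ell(p)=(1+V_j)f_p .$$

Since $\|w'\|_\infty\le\|w\|_\infty+1$, the $f_p$ are bounded by a constant. By (2.1) and the sign property preceding it, $(f_p,g_p)$ satisfies (3.2) with $\kappa$ independent of $j$ and $w'$.

Apply (2.2) to multiplication by $(1+V_j)/2$. Then replace $V_j$ by $U_j$ in both suprema defining $\Gamma_{j,b}$. We obtain

$$\begin{aligned}\mathbf E\big[\Gamma_{j,b}(w+W)\mid w'\big]\le{}&\mathbf E\sup_p\{c_p+\langle U_j,f_p\rangle+2^{-j/2}Z(f_p)\}\\&-\mathbf E\sup_p\{c_p+\langle U_j,f_p\rangle\}+C\,\mathbf E\|U_j-V_j\|_1 .\end{aligned}$$

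Lemma 3.1 extends to countable families by monotone convergence. Hence

$$\mathbf E\,\Gamma_{j,b}(w+W)\le Cj^62^{-j\beta'} .$$

Let $S$ be the Borel set of those $w$ such that, for some integer $b\ge2$, $\Gamma_{j,b}(w)>j^82^{-j\beta'}$ for infinitely many $j$. Markov's inequality and the Borel–Cantelli lemma give $\mathbf P(w+W\in S)=0$ for every $w$. Proposition 2.3 applies to each regular $w\notin S$. □

## 4. Generic $h_0$-rates of convergence

We can now prove the main result.

**THEOREM 4.1.** *Let $\mathscr P$ be a convex model satisfying* (E), *where $0<\gamma<2\le r\le\infty$, and let $\beta=\min\{r/(r+\gamma),1/\gamma\}$. Let $\mathbb B$ be $L_\infty(\mu)$ or, if $\mathscr X$ is a metric space with its Borel sets, the space $C_b(\mathscr X)$ of bounded continuous functions.*

*There is a shy set $S\subset\mathbb B$ with the following property. For every regular $w\notin S$ there are $C,c>0$ such that, under $Q_w$ and for all large $n$,*

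$$\mathbf P\big(h_0^2(\hat p,p_w)>z\big)\le e^{-cnz}\qquad\text{whenever }z\ge Cn^{-\beta}\log^{10}n .$$

*In particular, $h_0^2(\hat p,p_w)=O(n^{-\beta}\log^{10}n)$ almost surely and in expectation.*

PROOF. Let $\varepsilon\in(0,1]$ and $\varepsilon_j=\varepsilon/(4j^2)$. Apply Lemma 3.3 with $v=\varepsilon_j/\sqrt{2j}$. This gives $U_j=\sum_l\xi_lu_l$ and a pair of cost at most $Cj^62^{-j\beta}$.

The space $\mathbb B$ is dense in $L_1(\mu)$, so we can choose $\tilde u_l\in\mathbb B$ with $\sum_l\|u_l-\tilde u_l\|_1\le2^{-j}$. Let $V_j$ be $\sum_l\xi_l\tilde u_l$ truncated pointwise to $[-\varepsilon_j,\varepsilon_j]$. It is a continuous $\mathbb B$-valued function of $(\xi_l)$, and hence tight. Truncation is 1-Lipschitz, so

$$\mathbf E\|U_j-V_j\|_1\le2^{-j}+\int\mathbf E(|U_j(x)|-\varepsilon_j)_+\,d\mu(x)\le2^{-j}+e^{-j}.$$

Lemma 3.4 with $\beta'=\beta$, together with Lemma 2.1(a), gives the tail bound. The last assertion follows from the Borel–Cantelli lemma and by integration. □

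The proof shows that an arbitrarily small random tilt, with a law that does not depend on $w$, moves any $w$ out of $S$ with probability one.

If the model is uniformly bounded away from zero, the same rate holds for the Kullback–Leibler contrast $Q_w\log(p_w/\hat p)$. Indeed, $x-1-\log x\le C(x-1)^2/(x+1)$ when $x$ is bounded away from zero, so (2.3) bounds this contrast by $CD(\hat p)$.

Nonempty open sets are not shy. The following result therefore shows that $\beta$ cannot be increased. In particular, an $L_2$ entropy bound alone permits no generic improvement of the exponent in (1.1).

**PROPOSITION 4.2.** *For every $0<\gamma<2\le r\le\infty$ there are a probability $\mu$ on a metric space and a convex model satisfying* (E)(i), *with $1/2\le p\le3/2$ for all $p\in\mathscr P$, having the following property. For some $c>0$, every $w$ with $\|w\|_\infty<1/25$ and every choice of MLE,*

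$$\mathbf P\big(h_0^2(\hat p,p_w)\ge c\,n^{-\beta}/\log n\big)\to1\qquad\text{under }Q_w .$$

The proof is given in the Appendix.

A typical continuous function is rough, but the gain is not confined to very rough tilts. Let $C^s$ and $B^\alpha_{1,\infty}$ denote the Hölder and Besov spaces on $[0,1]^d$.

**PROPOSITION 4.3.** *Let $\mu$ be Lebesgue measure on $[0,1]^d$. Assume* (E), *with $\mathscr H$ bounded in $B^\alpha_{1,\infty}$ for some $\alpha>d/2$. For every noninteger $s>0$, Theorem 4.1 holds with $\mathbb B=C^s$ and with $\beta$ replaced by*

$$\beta'=\min\Big\{\beta,\ \frac{\alpha+s}{d+2s}\Big\}.$$

PROOF. After multiplication of its norm by a constant, $C^s$ is a Banach algebra. Take a sufficiently regular orthonormal wavelet basis $(\phi_{kl})$ of the cube, with $O(2^{kd})$ elements at level $k\ge0$. The wavelet characterizations of Besov spaces [Giné and Nickl (2016), Section 4.3] give

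$$\Big\|\sum a_{kl}\phi_{kl}\Big\|_{C^s}\le C\sup_{k,l}2^{k(s+d/2)}|a_{kl}|,\qquad\sup_{g\in\mathscr H}\sum_l|\langle g,\phi_{kl}\rangle|\le C2^{k(d/2-\alpha)} .$$

By the second bound, the projection of $\mathscr H$ on level $k$ has Gaussian width at most $C\sqrt{k+1}\,2^{k(d/2-\alpha)}$.

Let $J=\lceil j/(d+2s)\rceil\le j$. Use (3.4) with $\sigma=2^{-j/2}$, $G=A=[0,1]^d$, the wavelets of levels $k<J$, and weights $\lambda_k=c\varepsilon j^{-5/2}2^{-k(s+d/2)}$. The cost is at most

$$Cj^32^{-j}\sum_{k<J}2^{k(s+d-\alpha)}+C2^{-j/2}\sum_{k\ge J}\sqrt{k+1}\,2^{k(d/2-\alpha)}\le Cj^42^{-j\beta'} .$$

Let $V_j=U_j$ if all the $O(2^j)$ normal coefficients are at most $3\sqrt j$ in absolute value, and let $V_j=0$ otherwise. For small $c$, the first part of (3.7) holds. The exceptional event has probability $O(4^{-j})$ and $\mathbf E\|U_j\|_2^2\le C$, so the Cauchy–Schwarz inequality gives the second part. Apply Lemma 3.4. □

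## 5. Examples

**EXAMPLE 1 (Monotone densities).** Let $\mathscr P$ consist of all decreasing Lebesgue densities on $(0,\infty)$, so that the MLE is Grenander's estimator $\hat p^G$. Let $\mu$ be any absolutely continuous distribution on $(0,\infty)$. Its pseudo-true density $p_0$ is the left derivative of the least concave majorant of its distribution function [Patilea (2001), Example 2]. Patilea's Corollary 5.6 gives the rate $n^{-2/3}$ under the condition

$$\int(p_0^{\varepsilon}+p_0^{-\varepsilon})\,d\mu<\infty\qquad\text{for some }\varepsilon>0 .\tag{5.1}$$

We take $\mathscr X=\{p_0>0\}$, which has $\mu$-measure one.

**COROLLARY 5.1.** (a) *Assume (5.1). For almost every $w\in L_\infty(\mu)$, and for almost every $w\in C_b(\mathscr X)$, we have under $Q_w$*

$$h_0^2(\hat p^G,p_w)=O(n^{-1+\eta})\qquad\text{almost surely, for every }\eta>0 .$$

(b) *Let $\mu$ be uniform on $(0,1]$ and $0<s<1$. For almost every $w\in C^s$, we have under $Q_w$*

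$$h_0^2(\hat p^G,p_w)=O\big(n^{-(1+s)/(1+2s)}\log^{10}n\big)\qquad\text{almost surely.}$$

PROOF. We use the model $\mathscr P/p_0$. The min–max formula

$$p_w(x)=\inf_{0\le y<x}\ \sup_{y'\ge x}\frac{Q_w((y,y'])}{y'-y}$$

shows that $|\log(p_w/p_0)|\le2\|w\|_\infty$. So every bounded $w$ is regular.

Consider the intervals $I_k=\{2^k\le p_0<2^{k+1}\}$, $k\in\mathbb Z$. By (5.1), $\mu(I_k)\le C2^{-\varepsilon|k|}$. Let $\mathscr H$ be the convex class of $[0,1]$-valued functions whose total variation on each $I_k$ is at most 2.

Let $g=p/(p+p_0)$ and $x<y$. Since $p$ is decreasing and the logistic function is $1/4$-Lipschitz,

$$g(y)-g(x)\le\tfrac14\log\big(p_0(x)/p_0(y)\big).$$

The positive variation of $g$ on $I_k$ is thus at most $(\log2)/4$. Its total variation there is at most $1+(\log2)/2$, and so $g\in\mathscr H$.

Fix a finite $r\ge2$. Under any probability measure, uniformly bounded monotone functions have $L_r$ bracketing entropy at most $C_r/u$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. The same then holds for their differences. On $I_k$, use brackets of size $u_k=u2^{\varepsilon|k|/(2r)}$ in $L_r(\mu(\cdot\mid I_k))$, taking the single bracket $[0,1]$ if $u_k\ge1$ or $\mu(I_k)=0$. The combined brackets have size at most

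$$\Big(\sum_k\mu(I_k)u_k^r\Big)^{1/r}\le Cu,$$

and the logarithm of their number is at most $C\sum_ku_k^{-1}\le C/u$.

Hence (E)(ii) holds with $\gamma=1$ for every finite $r$, and $\beta=r/(r+1)$. For (a), apply Theorem 4.1 for each integer $r$ and take the union of the shy sets. For (b), $p_0=1$ and $\mathscr H$ has uniformly bounded variation, so it is bounded in $B^1_{1,\infty}$. Apply Proposition 4.3 with $\alpha=d=1$ and $r$ large. □

The exponent in (b) exceeds $2/3$ for every $s<1$.

**EXAMPLE 2 (Smooth densities and mixtures).** Let $\mathscr P$ be a convex set of densities on $[0,1]^d$ that is closed for the supremum norm, bounded away from zero and bounded in $C^\alpha$, where $\alpha>d/2$. This covers closed mixture models whose kernels satisfy these bounds uniformly. Every bounded $w$ is regular. Condition (E)(i) holds for every $\mu$, with $r=\infty$ and $\gamma=d/\alpha$ [van der Vaart and Wellner (1996), Theorem 2.7.1].

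Here (1.1) gives the exponent $2\alpha/(2\alpha+d)$. Theorem 4.1 gives $\min\{1,\alpha/d\}$ for almost every continuous tilt. When $\mu$ is Lebesgue measure, Proposition 4.3 gives $\min\{1,(\alpha+s)/(d+2s)\}$ for almost every tilt in $C^s$, which improves on (1.1) whenever $s<\alpha$. Both statements also hold for the Kullback–Leibler contrast.

## APPENDIX

**PROOF OF LEMMA 2.2.** We use chaining with the adaptive truncation of Ossiander (1987). The variances of the links are controlled by $\omega_{\mathscr C}$, and the brackets control the truncation. Recall that, for a class of $m$ functions [van der Vaart (1998), Lemma 19.33],

$$\mathbf E\max_f|(Q_n-Q)f|\le C\max_f\|f\|_{L_2(Q)}\sqrt{\frac{\log(1+m)}n}+C\max_f\|f\|_\infty\frac{\log(1+m)}n.\tag{A.1}$$

The norms under $Q$ and under $\mu$ are equivalent.

*Partitions.* Let $k\ge1$. By Sudakov's inequality and Lemma 2.1(c), $\mathscr C$ can be split into at most $\exp(2^k)$ cells on which the $m_p$ have $L_2(Q)$-diameter at most $C\omega_{\mathscr C}2^{-k/2}$. By (E), (2.1) and Lemma 2.1(c), it can also be split into at most $\exp(2^k)$ cells on each of which $|m_p-m_{p'}|$ has an envelope of $L_r(Q)$-norm at most $C_02^{-k/\gamma}$. We may take $C_0\ge2$.

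Form the common refinement of both partitions at levels $1,\dots,k$, and let level 0 consist of the single cell $\mathscr C$. This gives nested partitions with at most $\exp(2^{k+2})$ cells at level $k$. The diameter bound also holds at level 0, since the diameter of a set is at most a constant times its Gaussian width.

Let $\pi_kp$ be a fixed representative of the level $k$ cell of $p$, with $\pi_0p=p_w$. Let $\Delta_k=\Delta_k(p)$ be the minimum of 2 and the envelopes at levels $1,\dots,k$. Then $\Delta_k$ depends only on the level $k$ cell and bounds $|m_p-m_{p'}|$ on it. Moreover,

$$2=\Delta_0\ge\Delta_1\ge\cdots,\qquad\|\Delta_k\|_{L_r(Q)}\le C_02^{-k/\gamma}.$$

*Truncation.* Put $t=n^{-\beta}$, $J=\lfloor\log_2n\rfloor$ and $L_k=C_0nt2^{-k}$. Note that $L_0\ge2$. Define, pointwise,

$$\tau=J\wedge\min\{k\ge1:\Delta_k>L_k\}.$$

Then

$$m_p=\sum_{k=1}^J(m_{\pi_kp}-m_{\pi_{k-1}p})1_{\{\tau\ge k\}}+\sum_{k=1}^J(m_p-m_{\pi_kp})1_{\{\tau=k\}}.\tag{A.2}$$

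The $k$th term of the first sum depends only on the level $k$ cell. It is bounded by $L_{k-1}$ and has $L_2(Q)$-norm at most $C\omega_{\mathscr C}2^{-k/2}$. By (A.1), it contributes at most $C(n^{-1/2}\omega_{\mathscr C}+t)$.

The $k$th term of the second sum is dominated in absolute value by $R_k=\Delta_k1_{\{\tau=k\}}$. This function depends only on the level $k$ cell, and $R_k\le L_{k-1}$. We claim that

$$QR_k\le Ct.\tag{A.3}$$

For $k=J$, this follows from $Q\Delta_J\le Cn^{-1/\gamma}$. Now let $k<J$ and $y=2^k$, so that $R_k\le\Delta_k1_{\{\Delta_k>L_k\}}$. If $y\le nt$, then $L_k\ge2$ and $R_k=0$. If $r=\infty$, then $y^{1-1/\gamma}\le nt$, so again $R_k=0$ a.e. In the remaining case $nt<y\le n$, $r<\infty$, and

$$QR_k\le L_k^{1-r}Q\Delta_k^r\le C_0\frac{nt}y\Big(\frac{y^{1-1/\gamma}}{nt}\Big)^r .$$

The right side is monotone in $y$. At $y=nt$ it equals $C_0(nt)^{-r/\gamma}$, which is at most $C_0t$ because $\beta\le r/(r+\gamma)$. At $y=n$ it equals $C_0t(n^{-1/\gamma}/t)^r$, which is at most $C_0t$ because $\beta\le1/\gamma$. This proves (A.3).

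Consequently $QR_k^2\le CtL_{k-1}$, and (A.1) gives $\mathbf E\max(Q_n+Q)R_k\le Ct$, the maximum being over the level $k$ cells. Summing the $2J$ contributions in (A.2) proves the lemma. □

**PROOF OF PROPOSITION 4.2.** If $\|w\|_\infty<1/25$, then $q=dQ_w/d\mu$ takes its values in $[0.9,1.1]$. Write $Q=Q_w$. The following three cases cover all pairs $(r,\gamma)$. In each of them an MLE exists by compactness.

*Case 1: $r<\infty$ and $\beta=r/(r+\gamma)$.* Let $\mathscr X=\{1,2,\dots\}$, let $\mu(\{k\})$ be proportional to $k^{-1-r/\gamma}$, and put

$$\mathscr P=\Big\{p:\ \tfrac12\le p\le\tfrac32,\ \int p\,d\mu=1\Big\}.$$

Given $m$, bracket $p(k)$ with precision $(k/m)^{1/r+1/\gamma}$ for $k\le m$, and by $[1/2,3/2]$ for $k>m$. These brackets have $L_r$-size $O(m^{-1/\gamma})$. The logarithm of their number is at most $C\sum_{k\le m}\log(2m/k)=O(m)$. Thus (E)(i) holds, and clearly $p_w=q$.

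Let $A$ be the set of unobserved points. With probability tending to one, $\mu(A)<1/3$. Some observed point then has $\hat p<3/2$. This forces $\hat p=1/2$ on $A$, since otherwise moving mass to that point would raise the likelihood. Hence $h_0^2(\hat p,p_w)\ge cQ(A)$.

Let $m=n^{\gamma/(r+\gamma)}$. Each integer in $[m,2m]$ has $Q$-mass of order $1/n$, so it belongs to $A$ with probability bounded away from zero. These events are pairwise negatively correlated. By Chebyshev's inequality, $Q(A)\ge cm/n=cn^{-\beta}$ with probability tending to one.

*Case 2: $r=\infty$ and $\gamma\le1$, so that $\beta=1$.* Use the same model on two points of equal $\mu$-mass. With probability tending to one, $\hat p$ is the empirical density. Hence $nh_0^2(\hat p,p_w)$ converges in law to a positive multiple of a $\chi_1^2$ variable, which gives the claim.

*Case 3: $\gamma>1$ and $\beta=1/\gamma$.* Let $\mathscr X$ be the disjoint union of $[0,1)$ and isolated points $a_1,a_2,\dots$. Put $t_k=c_02^{-k/\gamma}$, with $c_0>0$ so small that $\sum_kkt_k\le1/10$. Let $\mu(\{a_k\})=kt_k/4$, and spread the remaining mass uniformly on $[0,1)$.

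Let $\mathscr D_k$ be the family of dyadic intervals of length $2^{-k}$. For $I\in\mathscr D_k$, let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. The model consists of the functions

$$p(a_k)=1-\frac{s_k}{2k},\qquad p=1+\sum_{k\ge1}t_k\sum_{I\in\mathscr D_k}\theta_I\chi_I\quad\text{on }[0,1),$$

where $0\le s_k\le1$ and $|\theta_I|\le s_k$ for $I\in\mathscr D_k$. It is convex, and $1/2\le p\le1.1$. (To obtain probability densities, adjoin a $\mu$-null point $*$, use the dominating measure $\mu/2+\delta_*/2$, and set $p(*)=2-\int p\,d\mu$.)

We check (E)(i) for the supremum norm, which implies it for every $r$. For $k\le J$, discretize $t_k\theta_I$ with mesh $t_J2^{k-J}$, and discard the higher levels. The error on $[0,1)$ is $O(2^{-J/\gamma})$, and the logarithm of the number of choices is at most $C\sum_{k\le J}2^k(J-k+1)=O(2^J)$. On the points $a_k$, precision $u$ requires entropy at most $C\sum_{k\le1/u}\log(2/(ku))=O(1/u)$. Since $\gamma>1$, the total entropy is $O(u^{-\gamma})$.

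Since $\int\chi_I\,d\mu=0$ and $|q-1|\le0.1$,

$$Q\log p\le Q(p-1)\le\sum_ks_kt_k\Big(0.1-\frac{0.9}8\Big)\le0 .$$

Hence $p_w=1$.

Choose $k$ with $2^{k-1}<20n\le2^k$. Call an observation *isolated* if it lies in an interval of $\mathscr D_k$ that contains no other observation. Each observation is isolated with probability at least $1-1.1/40-1.1/20>0.9$. Changing one observation changes the number of isolated ones by at most 2. By the bounded differences inequality, at least $n/2$ observations are isolated, with probability tending to one. Also $Q(\{a_k\})\le0.275\,kt_k$ and $nt_k\to\infty$. Therefore $Q_n(\{a_k\})\le kt_k/3$ with probability tending to one.

On these two events every MLE has $s_k=1$. Suppose that $s_k<1$. Increase $s_k$ by a small $\eta>0$ and, for each isolated $X_i\in I\in\mathscr D_k$, add $\eta\chi_I(X_i)$ to $\theta_I$. The new function belongs to the model. The derivative of $Q_n\log p$ at $\eta=0$ is at least

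$$\frac12\cdot\frac{t_k}{1.1}-\frac{kt_k}3\cdot\frac1k>0,$$

which contradicts maximality. Consequently,

$$h_0^2(\hat p,p_w)\ge\frac12Q(\{a_k\})\Big(1-\sqrt{1-\frac1{2k}}\Big)^2\ge c\,\frac{t_k}k\ge c'\,\frac{n^{-1/\gamma}}{\log n}.\qquad\square$$

## REFERENCES

[1] BARAUD, Y. and BIRGÉ, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46** 3767–3804.

[2] BECK, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* **1** 319–325.

[3] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[4] CHATTERJEE, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[5] CHATTERJEE, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

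[6] CHRISTENSEN, J. P. R. (1972). On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* **13** 255–260.

[7] FRAYSSE, A. (2013). Why minimax is not that pessimistic. *ESAIM Probab. Stat.* **17** 472–484.

[8] GINÉ, E. and NICKL, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge Univ. Press.

[9] GRÜNWALD, P. D. and MEHTA, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *J. Mach. Learn. Res.* **21**.

[10] GUNTUBOYINA, A. and SEN, B. (2015). Global risk bounds and adaptation in univariate convex regression. *Probab. Theory Related Fields* **163** 379–411.

[11] HUNT, B. R., SAUER, T. and YORKE, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** 217–238.

[12] JANKOWSKI, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* **42** 625–653.

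[13] KAJI, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

[14] KIM, A. K. H., KUR, G. and GUNTUBOYINA, A. (2024). Convergence rates for estimating multivariate scale mixtures of uniform densities. arXiv:2410.10251.

[15] KLEIJN, B. J. K. and VAN DER VAART, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34** 837–877.

[16] LI, W. V. and LINDE, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* **27** 1556–1578.

[17] LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proc. 28th Conference on Learning Theory*.

[18] OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

[19] PATILEA, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* **29** 94–123.

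[20] PISIER, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press.

[21] POLYANSKIY, Y. and SELLKE, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.

[22] SPIELMAN, D. A. and TENG, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51** 385–463.

[23] STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

[24] VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation*. Cambridge Univ. Press.

[25] VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

[26] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
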